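# Best-Case Analysis of the Orthant-Wise Quasi-Newton Method with Sharp Iteration Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The OWL-QN algorithm and its convergent modification mOWL-QN apply two sign rules to every quasi-Newton direction: a coordinate may move only against its pseudo-gradient, and it may not cross zero. We ask how many iterations these rules force when the quasi-Newton matrices are chosen as well as possible. For every smooth convex loss in $n$ variables, $2n$ descent steps suffice to reach an exact minimizer, and there are Lasso problems that need all $2n$. Inside the final orthant, $\lceil 2\sqrt\kappa\rceil+1$ descent steps suffice from almost every start, whatever the dimension, where $\kappa$ is the condition number. For the Lasso without a line search, we determine the optimal worst-case error after $k$ steps from the origin exactly. It is the Chebyshev bound familiar from the conjugate gradient method, and applying the sign rules to the proximal Newton direction attains it. From a start with wrong signs that direction can be quadratically slower, but two preliminary steps restore the bound for almost every start.

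## 1. Introduction

Many estimators in sparse learning, beginning with the Lasso (Tibshirani, 1996), minimize a smooth convex loss plus an $\ell_1$ penalty. Two kinds of second-order solver are common. Proximal Newton methods (Lee et al., 2014) minimize a penalized quadratic model at each iteration, and with the exact Hessian they solve the Lasso in one iteration. Orthant-wise methods avoid this subproblem. OWL-QN (Andrew & Gao, 2007) multiplies the negative pseudo-gradient by a positive definite matrix, deletes the entries whose signs have changed, and stops any coordinate that would cross zero. Gong & Ye (2015) modified the line search, added a safeguard, and proved that the resulting algorithm, mOWL-QN, converges.

Opinions on the sign rules differ. Byrd et al. (2013) omit the deletion step from their orthant-based method. Keskar et al. (2015) find OWL-QN unreliable on some data sets, and obtain a linear rate for a different method through a proximal gradient safeguard. Wangni (2018) keeps the deletion step in a stochastic variant. Liang et al. (2024) apply the same mask to momentum methods and show that it improves a single short step. To our knowledge, nobody has asked how much the rules cost in themselves:

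*If the matrices are chosen as well as possible, how many iterations does mOWL-QN still need?*

We give three answers.

* **Dimension.** The worst-case number of descent steps to an exact minimizer is exactly $2n$ (Theorem 1). From the origin, one step per nonzero entry of the solution suffices. In comparison, the Lasso homotopy can have exponentially many pieces (Mairal & Yu, 2012), and Donoho & Tsaig (2008) obtain one piece per nonzero entry under an incoherence assumption.
* **Conditioning.** Inside the final orthant, $O(\sqrt\kappa)$ descent steps reach the exact minimizer from almost every start (Theorem 2).
* **Exact rate.** On the Lasso, with the line search removed, the best guaranteed error reduction after $k$ steps from the origin is exactly $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_k$ is the Chebyshev polynomial (Theorem 3). The sign rules applied to the proximal Newton direction attain it for all $k$ at once, with no parameters and no momentum.

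The matrices in our upper bounds depend on the solution or on an exact model. The results therefore measure the cost of the sign rules, and do not provide a cheaper solver. The lower bounds hold for every rule for choosing the matrices, including L-BFGS.

Section 2 recalls the algorithm and describes the steps it can take. Section 3 states the theorems and proves the upper bounds. Section 4 gives the worst-case examples, and Section 5 lists what remains open.

## 2. mOWL-QN and What the Existing Analysis Leaves Open

We consider
$$\min_{x\in\mathbb R^n}\ \{f(x)=l(x)+\lambda\|x\|_1\},\tag{1}$$
where $\lambda>0$ and $l$ is convex and bounded below, with $L$-Lipschitz gradient. The sublevel sets of $f$ are compact. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Basics of mOWL-QN

The pseudo-gradient $\diamond f(x)$ is the subgradient of least norm, and we write $v(x)=-\diamond f(x)$. Thus $v_i(x)<0$ exactly when the left partial derivative of $f$ in $x_i$ is positive, and then $-v_i(x)$ equals that derivative. The symmetric statement holds for $v_i(x)>0$.

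Let $\sigma$ be the sign function. Define $\pi_i(x;y)=x_i$ if $\sigma(x_i)=\sigma(y_i)$, and $\pi_i(x;y)=0$ otherwise. Given $v^k=v(x^k)$ and a symmetric positive definite $H^k$, a *QN-step* is
$$d^k=H^kv^k,\qquad p^k=\pi(d^k;v^k),\qquad x^{k+1}=\pi(x^k+\alpha p^k;\xi^k),\tag{2}$$
where $\xi^k_i=\sigma(x^k_i)$ if $x_i^k\ne0$, and $\xi^k_i=\sigma(v^k_i)$ otherwise. The step size is found by backtracking, here from $\alpha=1$, until
$$f(x^{k+1})\le f(x^k)-\gamma\alpha\,(v^k)^Td^k.\tag{3}$$
The safeguard replaces (2) by a proximal gradient step if some $i$ has $0<|x_i^k|\le\min(\|v^k\|,\epsilon)$ and $x_i^kv_i^k<0$. It is designed to be almost always inactive, and our bounds concern sequences of QN-steps.

### 2.2. The Steps That the Algorithm Can Take

The proof of Gong & Ye (2015) uses only uniform bounds on the eigenvalues of $H^k$, so it does not describe what well-chosen matrices can achieve. To study this, we first eliminate the matrices.

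Call a step $x\to y$, with $y\ne x$, *admissible* if for every $i$:

* **(A1)** $y_i=x_i$ or $\sigma(y_i-x_i)=\sigma(v_i(x))$;
* **(A2)** $x_iy_i\ge0$.

It is a *descent* step if also $f(y)<f(x)$. Both notions are invariant under reflections $x_i\mapsto-x_i$ of the problem, which we use freely.

**Proposition 1** *Every QN-step that moves is admissible. Every admissible step is a QN-step with $\alpha=1$ for some positive definite matrix. With these matrices, a finite sequence of admissible descent steps is a run of mOWL-QN for all sufficiently small $\gamma,\epsilon>0$.*

**Proof** In (2), $x_i^{k+1}$ lies between $x_i^k$ and $x_i^k+\alpha p_i^k$ and has sign $0$ or $\xi_i^k$. This gives (A1) and (A2).

Conversely, let $x\to y$ be admissible, and put $d=y-x$ and $v=v(x)$. Then $v^Td>0$, so
$$H=\frac{dd^T}{v^Td}+I-\frac{vv^T}{\|v\|^2}\tag{4}$$
is positive definite and $Hv=d$. By (A1) and (A2), neither projection in (2) has any effect.

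For a finite descent sequence, take $\gamma$ at most the smallest ratio $(f(x^k)-f(x^{k+1}))/(v^k)^Td^k$, and take $\epsilon$ below every nonzero $|x_i^k|$. ∎

## 3. Best-Case Analysis of mOWL-QN

### 3.1. Termination in 2n Steps

We construct the run backward from the solution. Fix $x^0$. Call a point $z\le x^0$ *anchored* if it is the unique minimizer of $f$ on the box $[z,x^0]$, and put
$$N(z)=\#\{i:z_i<x_i^0\}+\#\{i:z_i<0<x_i^0\}.$$
The next proposition supplies one backward step.

**Proposition 2** *If $z\ne x^0$ is anchored, there is an anchored $y\in[z,x^0]$ such that $y\to z$ is an admissible descent step and $N(y)=N(z)-1$. If $l$ is quadratic, then also $f(y)-f(z)\ge\frac12v(y)^T(z-y)$.*

**Proof** Let $F=\{i:z_i<x_i^0\}$. Put $b_i=0$ if $z_i<0<x_i^0$, and $b_i=x_i^0$ otherwise. The box $[z,b]$ lies in a closed orthant, with sign vector $s$. On this box $f(x)=l(x)+\lambda s^Tx$, and $g(x)=\nabla l(x)+\lambda s$ is a subgradient of $f$. Define
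$$Y=\{y\in[z,b]:y_i=b_i\text{ for some }i\in F\}.$$
This set is compact and does not contain $z$. Since $z$ is anchored, there is an $\eta>0$ with $f(y)-f(z)>\eta\mathbf 1^T(y-z)$ on $Y$.

Let $y$ minimize $f(y)-\eta\mathbf 1^Ty$ over $Y$. By convexity,
$$\sum_{i\in F}(g_i(y)-\eta)(y_i-z_i)\ge f(y)-f(z)-\eta\mathbf 1^T(y-z)>0.$$
Hence some $j\in F$ has $y_j>z_j$ and $g_j(y)>\eta$. Lowering $y_j$ slightly decreases the objective, so it must leave $Y$. Therefore $y_j=b_j$, and $y_i<b_i$ for all other $i\in F$. In particular $N(y)=N(z)-1$.

Raising any of these other coordinates slightly stays in $Y$, so they satisfy $g_i(y)\ge\eta$. Thus $g_i(y)>0$ for every $i\in F$, and the subgradient inequality shows that $y$ is anchored.

If $y_i>z_i$, then $g_i(y)$ is the left partial derivative of $f$, so $v_i(y)=-g_i(y)<0$. This is (A1). Condition (A2) holds because $y,z\in[z,b]$, and $f(z)<f(y)$ because $z$ is anchored.

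For quadratic $l$ we have $f(y)-f(z)=\frac12(g(y)+g(z))^T(y-z)$. Since $z$ minimizes $f$ on $[z,b]$, the term $g(z)^T(y-z)$ is nonnegative. This proves the last claim. ∎

**Theorem 1** *(a) Let $x^*$ be the minimizer of (1) nearest to $x^0$. There is a sequence of*
$$\#\{i:x_i^0\ne x_i^*\}+\#\{i:x_i^0x_i^*<0\}\ \le\ 2n$$
*admissible descent steps from $x^0$ to $x^*$, along which every coordinate is monotone. If $l$ is quadratic, these steps satisfy (3) for every $\gamma\le1/2$.*

*(b) For every $n$ and $\lambda$, there are a strongly convex quadratic $l$ and a start from which every sequence of admissible descent steps to the minimizer has at least $2n$ steps.*

**Proof** Reflect coordinates so that $x^*\le x^0$. Every other point of $[x^*,x^0]$ is closer to $x^0$ and so is not a minimizer. Hence $x^*$ is anchored. Apply Proposition 2 repeatedly until $N=0$, which happens only at $x^0$, and reverse the sequence. Part (b) is proved in Section 4.1. ∎

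### 3.2. Dimension-Free Termination in the Final Orthant

When no sign changes remain, a run can be much shorter than $n$. The idea, which resembles over-relaxation, is to overshoot in every coordinate so that all the gradient signs flip at each step. The following proposition makes this possible. Its proof uses the product maximization of Nash (1950).

**Proposition 3** *Let $\varphi$ be convex and continuously differentiable, let $\varphi(a)<c$, and let $\{\varphi\le c\}$ be bounded. Then there is a $y>a$ with $\varphi(y)=c$ and $\nabla\varphi(y)>0$. There is also a $y<a$ with $\varphi(y)=c$ and $\nabla\varphi(y)<0$.*

**Proof** Maximize $\prod_i(y_i-a_i)$ over the compact set $\{y\ge a:\varphi(y)\le c\}$. The maximum is positive, so the maximizer has $y>a$ and also maximizes $\sum_i\log(y_i-a_i)$. Slater's condition holds, so there is a multiplier $\nu\ge0$ with $1/(y_i-a_i)=\nu\nabla_i\varphi(y)$ for all $i$. Hence $\nu>0$, $\varphi(y)=c$ and $\nabla\varphi(y)>0$. The second statement follows by reflection. ∎

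**Theorem 2** *Suppose that $\{f\le f(x^0)\}$ lies in an open orthant and that $v^0$ has no zero entry. Let $x^*$ be a minimizer, $R=\|x^0-x^*\|$ and $\Delta=f(x^0)-f(x^*)$. Then $x^*$ can be reached in*
$$\big\lceil\sqrt{2LR^2/\Delta}\,\big\rceil+1$$
*admissible descent steps. If $l$ is $\mu$-strongly convex and $\kappa=L/\mu$, this number is at most $\lceil2\sqrt\kappa\rceil+1$.*

**Proof** Reflect coordinates so that $v^0>0$. Let $s$ be the sign vector of the orthant, and put $\varphi(x)=l(x)+\lambda s^Tx$ on $\mathbb R^n$. The convex set $\{\varphi\le f(x^0)\}$ contains $x^0$ and misses the boundary of the orthant, where $\varphi=f$. It therefore equals $\{f\le f(x^0)\}$. On this set $v=-\nabla\varphi$, and (A2) is automatic.

The gradient map $\Gamma(x)=x-\nabla\varphi(x)/L$ is nonexpansive, because $\varphi$ is convex with $L$-Lipschitz gradient. Completing the square in the descent lemma gives
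$$\varphi(u)\le\varphi(x)+\tfrac L2\|u-\Gamma(x)\|^2\quad\text{for all }u,x.\tag{5}$$
Put $N=\lceil\sqrt{2LR^2/\Delta}\,\rceil$ and
$$z^k=\Gamma\big(x^0+(k/N)^2(x^*-x^0)\big),\qquad 0\le k\le N.$$
Then $z^0>x^0$ and $z^N=x^*$.

For $1\le k\le N$, let $a^k$ be the entrywise maximum of $z^{k-1}$ and $z^k$ if $k$ is odd, and their entrywise minimum if $k$ is even. We have $\|a^k-z^k\|\le\|z^k-z^{k-1}\|<2kR/N^2$. By (5) and convexity,
$$\varphi(a^k)<f(x^0)-\frac{k^2}{N^2}\Big(\Delta-\frac{2LR^2}{N^2}\Big)\le f(x^0).$$

Choose levels $f(x^0)>c_1>\dots>c_N>\max_k\varphi(a^k)$. Proposition 3 gives points $x^k$ with $f(x^k)=c_k$ such that
$$x^k>a^k,\ v^k<0\quad(k\text{ odd}),\qquad\quad x^k<a^k,\ v^k>0\quad(k\text{ even}).$$
For even $k<N$, including $k=0$, we obtain $x^k<z^k<x^{k+1}$ and $v^k>0$. For odd $k<N$ all these inequalities are reversed. So each step satisfies (A1), and so does the final step $x^N\to z^N=x^*$. Every step decreases $f$.

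Finally, strong convexity gives $\Delta\ge\mu R^2/2$. ∎

**Remark 1** For a sparse solution whose zero coordinates have been identified, apply Theorem 2 to the remaining variables and leave the zeros fixed. If $l$ is strongly convex, each line parallel to the $i$-th axis contains exactly one point with $v_i=0$. The condition on $v^0$ then holds for almost every $x^0$.

### 3.3. The Exact Rate on the Lasso

In this subsection
$$l(x)=\tfrac12x^TAx-b^Tx,\qquad\mu I\preceq A\preceq LI,\qquad\kappa=L/\mu>1,$$
and steps need not decrease $f$. Let $x^*$ be the minimizer and $e^k=x^k-x^*$. Put
$$\tau_k=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad\text{so that}\qquad\frac1{\tau_k}=\frac{2q^k}{1+q^{2k}},\quad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The *aligned Newton iteration* is (2) with $\alpha=1$ and $d^k=x^*-x^k$. This is the proximal Newton direction, and it equals $A^{-1}v^k$ when $x^k$ and $x^*$ share an open orthant. For $x^k\ne x^*$ we have $(v^k)^Td^k\ge f(x^k)-f(x^*)>0$, so (4) realizes it with a positive definite matrix.

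Say that coordinate $i$ of $x$ is *in conflict* if $x_ix_i^*<0$. We first describe one iteration.

**Proposition 4** *Let $S^k=\{i:d_i^kv_i^k>0\}$. A coordinate in $S^k$ moves to $0$ if it is in conflict, and to $x_i^*$ otherwise. The other coordinates do not move, and*
$$e_i^k(Ae^k)_i\le0\quad\text{for }i\notin S^k.\tag{6}$$
*In particular $S^k\neq\emptyset$ unless $x^k=x^*$.*

**Proof** For $i\notin S^k$ we have $p_i^k=0$. For $i\in S^k$ we have $x_i^k+p_i^k=x_i^*$. If $x_i^k=0$, then $\xi_i^k=\sigma(d_i^k)=\sigma(x_i^*)$. So the orthant projection changes the value $x_i^*$ only in case of conflict.

Write $-v^k=Ax^k-b+\lambda s$ and $0=Ax^*-b+\lambda s^*$, with $s\in\partial\|x^k\|_1$ and $s^*\in\partial\|x^*\|_1$. Since the subdifferential of $|\cdot|$ is monotone,
$$d_i^kv_i^k=e_i^k(Ae^k)_i+\lambda(s_i-s_i^*)e_i^k\ge e_i^k(Ae^k)_i.$$
This gives (6). If $S^k=\emptyset$, summing (6) gives $(e^k)^TAe^k\le0$, so $e^k=0$. ∎

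Without conflicts, the errors are thus nested truncations of $e^0$, and (6) makes their pairwise $A$-inner products nonpositive. They need not lie in a Krylov space of $A$. The next proposition shows that these two properties alone force the Chebyshev rate.

**Proposition 5** *Let $m_0>\dots>m_k>0$ and $K_{ij}=m_{\max(i,j)}$ for $0\le i,j\le k$. Suppose that a symmetric matrix $G$ has nonpositive off-diagonal entries and satisfies $\mu K\preceq G\preceq LK$. Then $m_k\le m_0/\tau_k^2$.*

**Proof** Put $m_{k+1}=0$, and let $U$ be the upper triangular matrix of ones. Then
$$K=U\,\mathrm{diag}(m_j-m_{j+1})\,U^T.\tag{7}$$
So $K$ is positive definite. Its inverse is tridiagonal, because $U^{-1}$ is bidiagonal.

(i) *We replace $G$ by a diagonal matrix.* Let $\mu'\ge\mu$ be the minimum of $c^TGc/c^TKc$ over $c\ne0$. Replacing $c$ by $|c|$ does not increase the numerator or decrease the denominator. Hence there is a minimizer $c\ge0$, and it satisfies $Gc=\mu'Kc>0$. If $c_i=0$, then $(Gc)_i\le0$, a contradiction. Thus $c>0$.

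Let $D$ be the diagonal matrix with $Dc=Gc$. Both $G-D$ and $D-\mu'K$ are symmetric, have nonpositive off-diagonal entries, and annihilate $c$. Any such matrix $Z$ is positive semidefinite, by the standard Laplacian identity
$$z^TZz=-\sum_{i<j}Z_{ij}c_ic_j\Big(\frac{z_i}{c_i}-\frac{z_j}{c_j}\Big)^2.$$
Therefore $\mu K\preceq D\preceq G\preceq LK$.

(ii) *We apply polynomial approximation.* The matrix $B=K^{-1}D$ is tridiagonal. It is self-adjoint for $\langle y,z\rangle_K=y^TKz$, and its spectrum lies in $[\mu,L]$. Let
$$P(t)=\frac1{\tau_k}T_k\Big(\frac{L+\mu-2t}{L-\mu}\Big).\tag{8}$$
Then $|P|\le1/\tau_k$ on $[\mu,L]$, and $P(t)=1+tQ(t)$ with $\deg Q\le k-1$.

Let $u_0,\dots,u_k$ be the standard basis, and put $z=Q(B)u_0$. Since $B$ is tridiagonal, $z_k=0$. Hence
$$\langle u_k,P(B)u_0\rangle_K=K_{k0}+D_{kk}z_k=m_k.$$
The Cauchy–Schwarz inequality bounds the left side by $\sqrt{m_km_0}/\tau_k$, which proves the claim. ∎

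Step (ii) is the classical Chebyshev argument, as used for band matrices by Demko et al. (1984). Step (i) produces the band structure from sign information alone. We can now state the exact rate.

**Theorem 3** *(a) Suppose that no coordinate of $x^0$ is in conflict, as is the case for $x^0=0$. Then the aligned Newton iteration reaches $x^*$ in at most $n$ steps, and for every $k$*
$$\|x^k-x^*\|\le\|x^0-x^*\|/\tau_k.$$

*(b) Suppose that $v_i^0\ne0$ for every coordinate in conflict, which holds for almost every $x^0$. Then at most two admissible steps, followed by the aligned Newton iteration, give $\|x^{k+2}-x^*\|\le\|x^0-x^*\|/\tau_k$ for every $k$.*

*(c) For every $k\ge1$ and $\theta<1$, there is a Lasso problem with $n=k+1$ and $\mu I\preceq A\preceq LI$ that has the following property. From every start in a neighborhood of $0$, every sequence of at most $k$ admissible steps ends at distance at least $\theta\|x^0-x^*\|/\tau_k$ from $x^*$.*

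**Proof** (a) By Proposition 4, no conflict ever arises, and $e^{j+1}$ is obtained from $e^j$ by setting the entries in $S^j$ to zero. The support shrinks at every step until it is empty, so there are at most $n$ steps.

Suppose that $e^k\ne0$. The numbers $m_j=\|e^j\|^2$, $0\le j\le k$, decrease strictly, and $(e^i)^Te^j=m_{\max(i,j)}$. The matrix $G_{ij}=(e^i)^TAe^j$ therefore satisfies $\mu K\preceq G\preceq LK$. For $i<j$, the support of $e^j$ avoids $S^i$, and $e^j$ agrees with $e^i$ on that support. By (6),
$$G_{ij}=\sum_{a\in\operatorname{supp}e^j}e_a^i(Ae^i)_a\le0.$$
Proposition 5 now gives the bound.

(b) Reflect coordinates so that $x_i^0<0<x_i^*$ for every coordinate in conflict. Split these coordinates into $C_+$ and $C_-$ according to the sign of $v_i^0$.

The first step sets the coordinates in $C_+$ to zero and moves those in $C_-$ to a vector $y$ chosen as follows. With all other coordinates fixed at their new values, let $\varphi(y)=l-\lambda\mathbf 1^Ty$. This function is strongly convex, so Proposition 3 gives $y<x^0_{C_-}$ with $\nabla\varphi(y)<0$. The step is admissible, and afterwards $v_i=-\nabla_i\varphi(y)>0$ for $i\in C_-$.

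A second admissible step therefore sets the coordinates in $C_-$ to zero. Empty steps are omitted. The resulting point is $x^0$ with its conflicting coordinates replaced by zeros. It has no conflicts and is no farther from $x^*$ than $x^0$ is, so (a) applies.

Part (c) is proved in Section 4.2. ∎

**Remark 2** The iteration in (a) benefits from every diagonal preconditioner at once. For a positive diagonal $W$, apply Proposition 5 with $m_j=\|We^j\|^2$. The bound then holds in the norm $\|W\cdot\|$, with $\mu$ and $L$ replaced by spectral bounds for $W^{-1}AW^{-1}$. Moreover, only the principal submatrix on the support of $e^0$ enters the proof. From the origin, that is the support of the solution.

**Remark 3** For a non-quadratic loss, the proximal Newton direction only approximates $x^*-x^k$. Supplement A shows that (a) then holds locally up to a second-order term, without strict complementarity.

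## 4. Worst-Case Examples

This section proves the two lower bounds. It also shows that the preliminary steps in Theorem 3(b) cannot be omitted. The first two examples use the tridiagonal device of first-order lower bounds (Nesterov, 2004). Here it constrains second-order methods as well, because of (A1).

### 4.1. A Lasso Problem That Needs 2n Steps

Put $u_i=x_i+i$, $h=n+1+2\lambda n$ and $\omega=9nh^2$. Define
$$l(x)=\tfrac12(u_1-h)^2+\frac\omega2\sum_{i<n}(u_{i+1}-u_i)^2+\lambda\mathbf 1^Tx.$$
Then $f$ is the sum of the first two terms and $2\lambda\sum_i\max(x_i,0)$. Start at $u^0=0$, that is, at $x_i^0=-i$.

Every point with $f\le f(x^0)=h^2/2$ satisfies
$$|u_i-u_j|\le\sqrt{nh^2/\omega}=1/3\quad\text{for all }i,j.\tag{9}$$
Summing the optimality conditions gives $u_1^*\ge h-2\lambda n=n+1$. By (9), $x^*>0$.

Consider any sequence of admissible descent steps from $x^0$ to $x^*$. Every coordinate changes sign, so by (A2) it vanishes at some iterate. Now $x_i=0$ means $u_i=i$, so by (9) no two coordinates vanish at the same iterate. At least $n$ iterates therefore have a zero coordinate.

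Next, $u_i^k=0$ for all $i>k$. Indeed, if this holds at time $k$, then $v_i^k=0$ for $i>k+1$, and by (A1) these coordinates do not move. For $k<n$ we thus have $u_n^k=0$, and (9) shows that $x^k$ has no zero coordinate.

The last iterate with a zero coordinate consequently has index at least $2n-1$, and it is not $x^*$. This proves Theorem 1(b). ∎

### 4.2. A Lasso Problem That Attains the Chebyshev Bound

We use the classical extremal spectrum for Krylov methods (see Nemirovsky, 1992). Let $\nu_0<\dots<\nu_k$ be the points of $[\mu,L]$ at which the polynomial (8) equals $(-1)^j/\tau_k$. Lagrange interpolation gives $p(0)=\sum_jw_jp(\nu_j)$ for every polynomial $p$ of degree at most $k$, where
$$w_j=\prod_{i\ne j}\frac{\nu_i}{\nu_i-\nu_j}$$
has sign $(-1)^j$. Taking $p=P$ shows that $\sum_j|w_j|=\tau_k$.

Let $\Lambda=\mathrm{diag}(\nu_j)$, and let $z$ be the unit vector with $z_j=\sqrt{|w_j|/\tau_k}$. If $\deg p\le k$ and $p(0)=1$, then
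$$1\le\tau_k\sum_jz_j^2|p(\nu_j)|\le\tau_k\|p(\Lambda)z\|.$$
So $z$ is at distance at least $1/\tau_k$ from the span of $\Lambda z,\dots,\Lambda^kz$.

Apply the Gram–Schmidt process to the independent vectors $\Lambda z,\dots,\Lambda^{k+1}z$. In the resulting basis, $\Lambda$ becomes a tridiagonal matrix $A$, and $z$ becomes a unit vector $\hat z$ with $|\hat z_{k+1}|\ge1/\tau_k$. The vector $b=A\hat z$ is supported on the first coordinate. Use this $A$ and $b$ in the Lasso. Then $x^*\to\hat z$ as $\lambda\to0$.

Let $\eta=\lambda/(3L)$ and $\|x^0\|_\infty\le\eta$. We claim that $|x_i^j|\le\eta$ for all $i>j$, along any admissible sequence. If this holds at time $j$, then $|\nabla_il(x^j)|\le3L\eta=\lambda$ for $i>j+1$. Hence $v_i^j=0$ if $x_i^j=0$, and $x_i^jv_i^j\le0$ otherwise. By (A1) and (A2), $|x_i|$ cannot increase, which proves the claim.

For $j\le k$ it follows that
$$\frac{\|x^j-x^*\|}{\|x^0-x^*\|}\ge\frac{|x_{k+1}^*|-\eta}{\|x^*\|+\eta\sqrt{k+1}}.$$
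As $\lambda\to0$, the right side tends to $|\hat z_{k+1}|\ge1/\tau_k$. This proves Theorem 3(c). ∎

### 4.3. Sign Conflicts Slow Down the Newton Direction

Without conflicts, the aligned Newton iteration halves the error in $O(\sqrt\kappa)$ steps. With conflicts, the worst-case number is $\Theta(\kappa)$.

**Proposition 6** *From any start, the aligned Newton iteration satisfies $\|e^k\|^2\le(2\kappa/k)\|e^0\|^2$ for $k\ge1$. For every integer $M\ge2$, there is an instance with $\kappa\le10M+1$ on which $\|e^k\|>\|e^0\|/2$ for all $k\le M/2$.*

**Proof** Let $\tilde e^j$ be the restriction of $e^j$ to $S^j$. By (6), $(e^j)^TAe^j\le(\tilde e^j)^TAe^j$. The Cauchy–Schwarz inequality in the $A$-inner product then gives $\mu\|e^j\|^2\le L\|\tilde e^j\|^2$. By Proposition 4, each $|e_i^j|$ is nonincreasing, and each coordinate belongs to at most two of the sets $S^j$. Summing over $j<k$ proves the upper bound.

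For the example, index the coordinates by $(i,j)\in\{0,\dots,M-1\}^2$, where $i$ is the row and $j$ the column. For $0\le k<M$, let $z^k$ be the indicator vector of the rows $i\ge k$. With brackets denoting indicators, put
$$u^k(i,j)=[i=k]-[i=k-1]+[j=k]-\frac1M,\qquad A=\frac I{2M}+\frac1M\sum_ku^k(u^k)^T.$$

The vector $\sum_kc_ku^k$ is the sum of a function of $i$, of squared norm at most $4M\|c\|^2$, and a mean-zero function of $j$, of squared norm at most $M\|c\|^2$. The two are orthogonal. Hence $\|A\|\le5+1/(2M)$, and we may take $\kappa=10M+1$.

Also $(u^t)^Tz^k=M[t=k]$, so
$$(Az^k)(i,j)=[i=k]+[j=k]-\frac1{2M}\qquad\text{for }i\ge k.\tag{10}$$

Take $\lambda=\eta=1/(20M^2)$ and $b=A\mathbf 1+\lambda\mathbf 1$, so that $x^*=\mathbf 1$. We claim that the following points form a run of the iteration:
$$x^k(i,j)=\begin{cases}1,&i<k,\\-\eta,&k\le j<i,\\0,&\text{otherwise.}\end{cases}$$
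At $x^k$, each entry of $v^k$ differs from that of $Az^k$ by at most $6\eta M+2\lambda<1/(2M)$. The direction $d^k$ is positive on the rows $i\ge k$ and zero elsewhere. By (10), $S^k$ consists of row $k$ and the entries $(i,k)$ with $i>k$. Row $k$ moves from $0$ to $1$. The other entries of $S^k$ are in conflict and stop at $0$. This gives $x^{k+1}$ and proves the claim.

Finally, $\|e^k\|^2\ge M(M-k)$ and $\|e^0\|\le(1+\eta)M$, which gives the lower bound. ∎

## 5. Conclusions

The sign rules of OWL-QN impose a cost that no Hessian approximation removes. Its worst-case value is exactly $2n$ descent steps for finite termination, and exactly the Chebyshev bound for $k$ steps on the Lasso from the origin. The rules nevertheless permit a $\sqrt\kappa$ dependence on the condition number.

Three questions remain open. First, Theorem 3 allows the objective to increase, while Theorem 2 keeps descent but stays in one orthant and needs a small $\gamma$. We do not know whether $O(\sqrt\kappa)$ descent steps always halve the error when signs must change. Second, we have no matching lower bound for Theorem 2. Third, it would be useful to know how close a limited memory update can come to these bounds.

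# Supplementary Material

## A. Non-Quadratic Losses

Let $x^*$ minimize (1), and let $A$ be symmetric with $\mu I\preceq A\preceq LI$ and $0<\mu<L$. Apply the two projections in (2) to directions $d^j$, with $\alpha=1$. Assume that
$$\rho^j=\nabla l(x^j)-\nabla l(x^*)-Ae^j\qquad\text{and}\qquad r^j=x^j+d^j-x^*$$
both have norm at most $C\|e^j\|^2$. This holds with $A=\nabla^2l(x^*)$ for the proximal Newton direction when $l$ is strongly convex with a Lipschitz Hessian (Lee et al., 2014).

**Proposition 7** *Suppose that $x^0$ has no conflicts, and let $\delta=\|e^0\|$. For each $k$, as $\delta\to0$,*
$$\|e^k\|\le\delta/\tau_k+O(\delta^2),\qquad\text{and}\qquad\|e^k\|=O(\delta^2)\ \text{ if }k\ge n.$$
*The constants depend only on $k,\mu,L$ and $C$.*

**Proof** Let $S^j=\{a:d_a^jv_a^j>0\}$. Let $t^j$ be the restriction of $e^0$ to the coordinates outside $S^0\cup\dots\cup S^{j-1}$. These coordinates have not moved.

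When a coordinate $a$ moves for the first time, it is not in conflict. Its new value then lies between $x_a^*$ and $x_a^*+r_a^j$. At any later move, its new value lies between $x_a^j$ and $x_a^*+r_a^j$. Hence
$$\|e^{j+1}-t^{j+1}\|\le\|e^j-t^j\|+C\|e^j\|^2,$$
and by induction $\|e^j-t^j\|=O(\delta^2)$ for $j\le k$.

Put $g^i=Ae^i+\rho^i$. We claim that $e_a^ig_a^i\le|r_a^i||g_a^i|$ for $a\notin S^i$. This is clear if $|e_a^i|\le|r_a^i|$. Otherwise $d_a^i$ has the sign of $-e_a^i$, so $-e_a^iv_a^i\le0$. The monotonicity argument of Proposition 4 then gives $e_a^ig_a^i\le0$.

Summing the claim over the support of $t^j$ yields
$$(t^j)^TAt^i\le O(\delta^2)\big(\|t^i\|+\delta^2\big)\qquad\text{for }i<j\le k.\tag{11}$$
Taking $j=i+1$ gives
$$\mu\|t^i\|^2\le L\|t^i\|\,\|t^i-t^{i+1}\|+O(\delta^2)\big(\|t^i\|+\delta^2\big).\tag{12}$$
If $t^{i+1}=t^i$, then (12) gives $\|t^i\|=O(\delta^2)$. Otherwise the support shrinks. Since $\|t^i\|$ is nonincreasing, $\|t^k\|=O(\delta^2)$ for $k\ge n$. This proves the second claim.

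For the first claim, we may assume that $\|t^k\|>\delta/\tau_k$. For small $\delta$, (12) then gives $\|t^i-t^{i+1}\|\ge c\delta$ for all $i<k$, with a constant $c>0$. By (7), the Gram matrix $K$ of $t^0,\dots,t^k$ satisfies $K\succeq c'\delta^2I$, with a constant $c'>0$.

By (11), subtracting $O(\delta^3)$ from each off-diagonal entry of the matrix $\big((t^i)^TAt^j\big)$ makes these entries nonpositive. The resulting matrix $G$ satisfies
$$(\mu-O(\delta))K\preceq G\preceq(L+O(\delta))K.$$
Apply Proposition 5 with these perturbed bounds. Since $\tau_k$ depends smoothly on $\mu$ and $L$, we obtain $\|t^k\|\le\delta/\tau_k+O(\delta^2)$. The same bound follows for $\|e^k\|$. ∎
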